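# ProtoWalk: Prototype Selection with an Optimal Number of Similarity Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many similarity comparisons are needed to choose $k$ prototypes from a source set $\mathcal S$ of $n$ points so that they represent a target set $\mathcal T$. Let $f^*$ be the optimal objective value. The ProtoBandit algorithm of Roy Chaudhuri, Jawanpuria and Mishra reaches $(1-1/e-\epsilon)f^*-\nu$ with $O(k^3n\,\nu^{-2}\log\frac1\epsilon\log\frac k\delta)$ comparisons, where $\delta$ is the error probability. We give an algorithm, ProtoWalk, that reaches $(1-1/e)f^*-\nu$ with $O(kn\,\nu^{-1}\log\frac1\delta)$ comparisons. The dependence on both $k$ and $1/\nu$ becomes linear, and the loss $\epsilon$ disappears. We prove that $\Omega(kn/\nu)$ comparisons are necessary even for ratio $1/2$, so the bound is optimal for fixed $\delta$. With an additional term $n/\nu^2$, ProtoWalk attains the ratio $1-(1-1/k)^k$ of the exhaustive BUILD step of PAM. We show that this term is necessary, and that no larger ratio is possible with a number of comparisons linear in $n$.

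## 1 Introduction

Prototypes summarize a dataset by a few actual data points that a person can inspect. The standard greedy method for choosing them compares every candidate with every point to be represented, which is too expensive for large datasets. Roy Chaudhuri et al. (2022) showed that the number of comparisons can be made linear in the number of candidates and independent of the number of represented points. They asked whether their bound can be tightened. We determine its optimal order.

**Prototype selection problem setup.** An instance $(\mathcal S,\mathcal T,\mathbf q,d,k)$ consists of a source set with $|\mathcal S|=n$, a target set with a probability vector $\mathbf q$, a dissimilarity $d:\mathcal T\times\mathcal S\to[0,1]$, and an integer $1\le k\le n$. With $Z_{ji}=1-d(j,i)$, the objective is
$$f(\mathcal M)=\sum_{j\in\mathcal T}q_j\max_{i\in\mathcal M}Z_{ji},\qquad f(\emptyset)=0 .$$
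This function is monotone and submodular. Fix a maximizer $\mathcal M^*$ among the sets of size $k$, and put $f^*=f(\mathcal M^*)$.

A *similarity comparison* reads one entry $Z_{ji}$. An algorithm is *$(\alpha,\nu,\delta)$-correct* if, on every instance, it returns at most $k$ points that satisfy $f(\mathcal M)\ge\alpha f^*-\nu$ with probability at least $1-\delta$.

**Relation to $k$-medoids clustering.** When $\mathcal T=\mathcal S$, the quantity $1-f(\mathcal M)$ is the $k$-medoids cost. The BUILD step of PAM (Kaufman and Rousseeuw, 1990) is then the greedy algorithm for $f$. Its approximation ratio for $f$ is
$$\rho_k=1-(1-1/k)^k>1-1/e$$
(Nemhauser et al., 1978). Our upper bounds include this setting.

**Contributions.** Our main result (Theorems 7 and 8) is that, for every $\epsilon\in[0,1]$, ProtoWalk is $(\rho_k-\epsilon,\nu,\delta)$-correct and makes
$$O\!\left(\frac n\nu\Big(k+\frac{\log(1/\delta)}{\epsilon+\nu}\Big)\right)$$
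comparisons in expectation. The table shows the consequence for fixed $\delta$.

| Method | Ratio | Comparisons |
|---|---|---|
| ProtoBandit | $1-1/e-\epsilon$ | $O\big(k^3n\,\nu^{-2}\log(1/\epsilon)\log 2k\big)$ |
| Greedy on sampled targets (Section 2) | $1-1/e-\epsilon$ | $O\Big(\dfrac{kn\log(en/k)}{\nu(\epsilon+\nu+1/k)}\Big)$ |
| **ProtoWalk** (Corollary 9) | $1-1/e$ | $O(kn/\nu)$ |
| **Any algorithm** (Theorem 10) | $1/2$ | $\Omega(kn/\nu)$ |

Two observations drive the improvement.

1. *High precision is needed only at the start.* Once some points of $\mathcal M^*$ have been selected, the remaining ones exceed the greedy threshold by a larger total margin. The precision can therefore be relaxed geometrically. This gives the rate $1/\nu$.
2. *A marginal gain can be sampled with $O(1)$ comparisons on average.* We scan the prototypes in their order of selection and stop as early as possible. Our selection rule favours large gains, which keeps the scan short.

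## 2 Related work

**Prototype selection and PAM.** Gurumoorthy et al. (2021) derived the objective $f$ from optimal transport. BanditPAM (Tiwari et al., 2020) accelerates PAM by adaptive sampling. The closest work is ProtoBandit, which combines stochastic greedy search (Mirzasoleiman et al., 2015) with best-arm identification. We compare against its corrected arXiv version. The published version stated a bound linear in $k$, which the authors later revised to $k^3$.

**Greedy search on samples.** A standard alternative samples targets once and runs greedy on the sample, as in Borgs et al. (2014). Chernoff bounds and a union bound over all $k$-sets show that
$$O\!\left(\frac{k\log(en/k)+\log(1/\delta)}{\nu(\epsilon+\nu)}\right)$$
targets suffice for ratio $\rho_k-\epsilon$. Each target costs $n$ comparisons, which gives the second row of the table. At ratio $1-1/e$, we improve on it by a factor of order $\min\{k,1/\nu\}\log(en/k)$.

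Kehne (2026) bounds the number of sampled targets needed for near-optimal coverage. Lindeboom et al. (2025) study coverage with incomplete approval ballots. Seddighin (2026) removes the factor $k$ from the cost of coverage using a stronger oracle, which samples an uncovered target and lists the candidates covering it.

Singla et al. (2016), Chen et al. (2023) and Schwartzman (2024) analyze greedy algorithms with sampled marginal gains. Their bounds contain logarithmic factors and count marginal-gain samples. Evaluated directly, one such sample costs up to $k$ comparisons.

**Techniques we build on.** Threshold greedy search is due to Badanidiyuru and Vondrák (2014). Thresholds computed from a guess of the optimum appear in Badanidiyuru et al. (2014) and Breuer et al. (2020). Norouzi-Fard et al. (2018) exploit optimal elements collected early in a random-order stream. The coverage representation of $f$ is standard; see Karimi et al. (2017).

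Our test is a gambler's-ruin walk in the tradition of Wald (1947), and similar walks are used by Chandrasekaran and Karp (2014) and Huber (2015). The lower bounds use change of measure as in Mannor and Tsitsiklis (2004), and the contrast between a partition and independent sets that underlies Feige (1998).

## 3 ProtoWalk: An Optimal Prototype Selection Algorithm

We first rewrite the greedy rule as a comparison with a fixed threshold and give a cheap test for it. We then build a solution from a guess of $f^*$, and finally search over the guess.

### 3.1 Scores for the BUILD Step

We store the prototypes as a list $\mathcal M=(a_1,\dots,a_t)$ in order of selection, with $t\le k$ and repetitions allowed. Let $\mathcal M_s$ be its prefix of length $s$. Write $\Delta(i|\mathcal M)=f(\mathcal M\cup\{i\})-f(\mathcal M)$, and define the *score*
$$\mu(i|\mathcal M)=\Delta(i|\mathcal M)+f(\mathcal M)/k\in[0,1].$$

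**Lemma 1.**

(a) Every list satisfies $\sum_{o\in\mathcal M^*}\mu(o|\mathcal M)\ge f^*$.

(b) A list of length $k$ satisfies $f(\mathcal M)=\sum_{t=1}^k(1-1/k)^{k-t}\mu(a_t|\mathcal M_{t-1})$. The weights in this sum lie in $[0,1]$ and add up to $k\rho_k$.

(c) We have $\rho_k\ge1-\frac1e+\frac1{2ek}$. For $k\ge2$ we also have $\rho_k\le\frac34$.

*Proof.* Monotonicity and submodularity give $\sum_{o\in\mathcal M^*}\Delta(o|\mathcal M)\ge f^*-f(\mathcal M)$, which is (a). For (b), unroll the identity $f(\mathcal M_t)=(1-1/k)f(\mathcal M_{t-1})+\mu(a_t|\mathcal M_{t-1})$.

Part (c) is clear for $k=1$. For $k\ge2$, the first bound follows from
$$-k\ln\Big(1-\frac1k\Big)=1+\sum_{s\ge1}\frac1{(s+1)k^s}\ge1+\sum_{s\ge1}\frac1{s(2k)^s}=1-\ln\Big(1-\frac1{2k}\Big).$$
The second holds because $(1-1/k)^k$ increases with $k$. ∎

### 3.2 Pulling and Testing an Arm

As in ProtoBandit, each source point is an arm. Here its mean reward is its score. A *probe* is a pair $(j,y)$, where $j\sim\mathbf q$ and $y$ is independent and uniform on $[0,1)$. A point $i$ *covers* the probe if $Z_{ji}>y$. Thus $f(\mathcal M)$ is the probability that some point of $\mathcal M$ covers a probe.

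**Algorithm 1: Pull$(i,\mathcal M)$**

1. Draw a fresh probe $(j,y)$ and an independent bit $B\sim\mathrm{Bernoulli}(1/k)$.
2. Set $X=\mathbf 1[Z_{ji}>y]$. If $X=B$, return this value.
3. Examine $a_1,a_2,\dots$ in order. As soon as one covers the probe, return $B$. If none does, return $X$.

**Lemma 2.** Pull returns a bit with mean $\mu(i|\mathcal M)$. For a list of length $t$, its expected number of comparisons $c(i|\mathcal M)$ satisfies
$$c(i|\mathcal M)\le2+\sum_{s=0}^{t-1}\Delta(i|\mathcal M_s).$$

*Proof.* The output equals $B$ if $\mathcal M$ covers the probe, and $X$ otherwise. Its mean is therefore $f(\mathcal M)/k+\Delta(i|\mathcal M)$.

Step 2 makes one comparison. The point $a_{s+1}$ is examined only if $B=1$, or if $i$ covers the probe and $\mathcal M_s$ does not. This has probability at most $1/k+\Delta(i|\mathcal M_s)$. Sum over $s<t\le k$. ∎

The next routine compares a score with a threshold $\tau>0$, using an integer height $H\ge2$.

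**Algorithm 2: Test$(i,\mathcal M,\tau,H)$**

1. If Pull$(i,\mathcal M)=0$, reject. Otherwise set $h=1$.
2. While $0<h<H$: with probability $\tau/(1+\tau)$ decrease $h$ by one, and otherwise add Pull$(i,\mathcal M)$ to $h$.
3. Accept if $h=H$, and reject if $h=0$.

**Lemma 3.** Let $\mu=\mu(i|\mathcal M)$. Let $p$ be the acceptance probability of Test and $D$ its expected number of pulls.

(a) The probability $p$ is nondecreasing in $\mu$. Moreover $\mu-\tau\le p\le\mu$ and $D\le H$.

(b) If $\mu=(1-\beta)\tau$ with $\beta\in(0,1)$, then $p=\dfrac{\tau\beta}{(1-\beta)^{-H}-1}$ and $D\le1/\beta$. If $\mu=0$, then $p=0$ and $D=1$.

(c) The expected number of comparisons is $c(i|\mathcal M)D$.

*Proof.* The case $\mu=0$ is immediate, so let $\mu>0$ and $r=\tau/\mu$. An iteration of the loop moves up with probability $\mu/(1+\tau)$ and down with probability $\tau/(1+\tau)$. By the gambler's-ruin formula, the walk reaches $H$ from $1$ with probability $\pi=1/\sum_{s=0}^{H-1}r^s$. All claims about $p$ follow from $p=\mu\pi$.

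Let $P$ be the expected number of pulls in the loop, given that it is entered. The expected number of iterations is then $(1+\tau)P$, so Wald's identity gives $(\mu-\tau)P=H\pi-1$. For $r\ne1$,
$$D-1=\mu P=\frac{H\pi-1}{1-r}=\pi\sum_{s=1}^{H-1}(1+r+\dots+r^{s-1})\le H-1 .$$
The case $r=1$ follows by continuity. For $r=1/(1-\beta)$, the same formula gives $D\le1+1/(r-1)=1/\beta$.

Finally, whether a pull is made depends only on earlier randomness. This gives (c). ∎

### 3.3 Greedy Search with Rising Thresholds

Let $W\in(0,1]$ be a guess of $f^*$, and let $\phi\in(0,\frac12]$ be a relative accuracy. By Lemma 1(b), $k$ consecutive selections of score at least $W/k$ have value at least $\rho_kW$.

We look for such selections in stages. There is one stage for each integer $l\ge0$ with $\phi_l:=2^l\phi\le\frac12$. Its parameters are
$$\tau_l=\frac{W}{k(1-\phi_l)},\qquad N_l=\left\lceil\frac{24n(k\phi_l+l+1)}{W\phi_l}\right\rceil,\qquad x_l=\frac{N_l\tau_l\phi_l}{k},\qquad H_l=\left\lceil\frac{2(l+1)\ln(e+ex_l)}{\phi_l}\right\rceil .$$
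These definitions imply
$$W\le k\tau_l\le(1+2\phi_l)W\le2,\tag{1}$$
$$2\le\phi_lH_l\le3(l+1)\ln(e+ex_l),\qquad e^{\phi_lH_l}-1\ge4^{l+1}x_l.\tag{2}$$

**Algorithm 3: Grow$(W,\phi)$**

1. Start with the empty list $\mathcal M$.
2. For each stage $l=0,1,\dots$, repeat the following *draw* $N_l$ times:
   - Pick $i\in\mathcal S$ uniformly at random.
   - If Test$(i,\mathcal M,\tau_l,H_l)$ accepts, append $i$ to $\mathcal M$.
   - If $\mathcal M$ has length $k$, return it.
3. Return $\mathcal M$.

**Lemma 4.** If $f^*\ge(1+3\phi)W$, then with probability at least $1-e^{-1-k\phi}$ the output of Grow satisfies $f(\mathcal M)\ge(\rho_k-4\phi)W$.

*Proof.* Call a list *open* if its length is less than $k$ and $f(\mathcal M)<\rho_kW$. A list that stops being open never becomes open again. An open list has $f(\mathcal M)\le3W/4$. For $k\ge2$ this follows from Lemma 1(c), and for $k=1$ an open list is empty.

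*Step 1: the final list is unlikely to be open.* Let $J$ be the number of distinct points of $\mathcal M^*$ in the current list. Each of them has score $f(\mathcal M)/k$. By Lemmas 1(a) and 3(a) and by (1), a draw in stage $l$ from an open list increases $J$ with probability at least
$$\begin{aligned}\frac1n\sum_{o\in\mathcal M^*\setminus\mathcal M}\big(\mu(o|\mathcal M)-\tau_l\big)&\ge\frac1n\left(f^*-k\tau_l+J\Big(\tau_l-\frac{f(\mathcal M)}k\Big)\right)\\&\ge\frac Wn\Big(3\phi-2\phi_l+\frac J{4k}\Big).\end{aligned}$$
Put $J_l=12k(\phi_l-\phi)$. If $J\ge J_l$, this probability is at least $W\phi_l/n$.

Say that stage $l$ *fails* if it starts with $J\ge J_l$ and ends with an open list and $J<J_{l+1}$. Condition on a start with $J\ge J_l$. Count each of the $N_l$ scheduled draws as a success if it increases $J$ or if the list is already not open. The number of successes stochastically dominates a $\mathrm{Binomial}(N_l,W\phi_l/n)$ variable, whose mean is at least $24(k\phi_l+l+1)$.

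Failure requires fewer than $J_{l+1}-J_l=12k\phi_l$ successes, which is less than half of that mean. By the Chernoff bound, it has probability at most $e^{-3(k\phi_l+l+1)}$. Hence some stage fails with probability at most
$$e^{-3k\phi}/(e^3-1)\le0.06\,e^{-k\phi}.$$

Suppose that no stage fails and that the final list is open. Since $J_0=0$, induction gives $J\ge J_{L+1}\ge12k\phi_L$ after the last stage $L$. But $\phi_L>1/4$ and $J\le k$, a contradiction.

*Step 2: wrong acceptances lose little.* Define the *deficit* of a draw with score $\mu$ to be $z=\max\{0,1-k\mu/W\}$ if it is accepted, and $z=0$ otherwise. Then $z\in[0,1]$.

In stage $l$, a positive deficit requires $\mu=(1-\beta)\tau_l$ with $\phi_l<\beta<1$, and then $z\le\beta$. The function $u^2/(e^u-1)$ decreases for $u\ge2$. So Lemma 3(b) and (2) give, whatever the history and the drawn point,
$$\mathbb E[z]\le\frac{\tau_l\beta^2}{e^{\beta H_l}-1}\le\frac{\tau_l\phi_l^2}{e^{\phi_lH_l}-1}\le\frac{k\phi_l}{4^{l+1}N_l}.$$
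Over all scheduled draws, these bounds add up to at most $k\phi/2$.

Let $Y$ be the total deficit and $\kappa=k\phi$. Since $e^z\le1+2z$ on $[0,1]$, successive conditioning gives $\mathbb E[e^Y]\le e^\kappa$. Markov's inequality for $e^Y-1$, followed by the AM–GM inequality, yields
$$\Pr\{Y\ge4\kappa\}\le\frac{e^\kappa-1}{e^{4\kappa}-1}=\frac1{1+e^\kappa+e^{2\kappa}+e^{3\kappa}}\le\frac{e^{-\kappa}}4 .$$

*Step 3: conclusion.* Since $0.06+0.25<1/e$, with probability at least $1-e^{-1-k\phi}$ the final list is not open and $Y<4k\phi$. In that event, either $f(\mathcal M)\ge\rho_kW$ or the list has length $k$. In the second case, Lemma 1(b) gives
$$f(\mathcal M)\ge\rho_kW-WY/k\ge(\rho_k-4\phi)W.\qquad∎$$

We next bound the cost of Grow. The following two lemmas assume no relation between $W$ and $f^*$. For a function $u$ on $\mathcal S$, write $\langle u\rangle=\frac1n\sum_iu(i)$ and $\|u\|=\langle u^2\rangle^{1/2}$.

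**Lemma 5.** We have $\mathbb E\big[\max_{\mathcal M}\|c(\cdot|\mathcal M)\|^2\big]\le56$, where the maximum is over the lists that occur during a run of Grow.

*Proof.* Consider a draw from the current list $\mathcal M$. Put $g(i)=\Delta(i|\mathcal M)$ and $G=\|g\|\le1$, and let $p(i)$ be the acceptance probability of $i$. By Lemma 3(a) and (1), $g-2/k\le p\le g+1/k$. Using $\langle g\rangle\le G$, we obtain
$$\langle gp\rangle\ge G^2-2G/k\ge(G-3/k)(G+1/k),\qquad\langle p\rangle\le G+1/k .$$
If $G>3/k$, these inequalities imply
$$G\,\langle p\rangle\le\langle(g+3/k)\,p\rangle.\tag{3}$$
If $G\le3/k$, then (3) is trivial.

Let $\xi_s$ be the value of $G$ at the $s$-th draw if that draw is accepted, and $0$ otherwise. Put $\Lambda=\sum_s\xi_s$. On every run, the values $g(i)+3/k$ of the accepted points add up to at most $1+3=4$. So (3) gives, for every $s\ge0$,
$$\mathbb E\Big[\sum_{s'>s}\xi_{s'}\ \Big|\ \text{the first $s$ draws}\Big]\le4 .$$
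In particular $\mathbb E[\Lambda]\le4$. Since $\xi_s\le1$, we also have
$$\mathbb E[\Lambda^2]=\mathbb E\sum_s\xi_s\Big(\xi_s+2\sum_{s'>s}\xi_{s'}\Big)\le9\,\mathbb E[\Lambda]\le36 .$$
By Lemma 2 and the triangle inequality, every list of the run has $\|c(\cdot|\mathcal M)\|\le2+\Lambda$. Finally, $\mathbb E[(2+\Lambda)^2]\le4+16+36=56$. ∎

The height $H_l$ contains a logarithm. It does not affect the total cost, because a test that is long on average is also comparatively likely to accept, and there are at most $k$ acceptances.

**Lemma 6.** Grow$(W,\phi)$ makes $O\!\left(\dfrac{n(k\phi+1)}{W\phi^2}\right)$ comparisons in expectation.

*Proof.* Fix a stage $l$, and put $\beta=\phi_l/(12(l+1))$ and $u=e+ex_l$. By (2), $\beta H_l\le\frac14\ln u$. We claim that every test in this stage satisfies
$$(\beta D)^2\le1+\frac{2e\,x_l}{\tau_l\beta}\,p.\tag{4}$$

If $\mu\le(1-\beta)\tau_l$, then $\beta D\le1$ by Lemma 3(b). If $x_l\le1$, then $\beta D\le\beta H_l\le\frac14\ln(2e)<1$. In the remaining case, monotonicity of $p$ and Lemma 3(b) give
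$$p\ge\tau_l\beta(1-\beta)^{H_l}\ge\tau_l\beta e^{-2\beta H_l}\ge\tau_l\beta u^{-1/2}.$$
Hence
$$(\beta D)^2\le\big(\tfrac14\ln u\big)^2\le u^{1/2}\le\frac{up}{\tau_l\beta}.$$
As $u\le2ex_l$ in this case, (4) follows.

Given the list and the drawn point, a draw has expected cost $cD\le\big(c^2+(\beta D)^2\big)/(2\beta)$, where $c=c(i|\mathcal M)$. The point $i$ is uniform and independent of the list, so $\mathbb E[c^2]\le56$ by Lemma 5. The expected sum of $p$ over the draws is the expected number of acceptances, which is at most $k$. The expected cost of the stage is therefore at most
$$\frac1{2\beta}\Big(57N_l+\frac{2e\,x_lk}{\tau_l\beta}\Big)=\frac{N_l}{2\beta}\big(57+24e(l+1)\big)=O\!\left(\frac{(l+1)^2n}{W}\Big(\frac k{\phi_l}+\frac{l+1}{\phi_l^2}\Big)\right).$$
Summing over $l$ with $\phi_l=2^l\phi$ proves the lemma. ∎

### 3.4 Prototype Selection by Interval Search

ProtoWalk maintains an upper bound $b+w$ on $f^*$ and a solution of value at least $\rho_kb$. Each round shrinks the width $w$.

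**Algorithm 4: ProtoWalk**

*Input:* an instance, $\epsilon\in[0,1]$, $\nu\in(0,1]$ and $\delta\in(0,\frac12]$.

Set $b=0$, $w=1$ and $\mathcal M=\emptyset$. While $w>\epsilon b+\nu$, perform the following round.

1. Set $W=b+\frac w2$, $\ \eta=\frac w{40}$, $\ \phi=\frac\eta W$, $\ \sigma=\frac{w}{\epsilon b+\nu}$ and $\delta'=\frac\delta{8\sigma}$.
2. Run Grow$(W,\phi)$ independently $R=\big\lceil\ln(1/\delta')/(k\phi+1)\big\rceil$ times.
3. Draw $m=\lceil2W\eta^{-2}\ln(R/\delta')\rceil$ fresh targets from $\mathbf q$. For each output $\mathcal M'$, let $\hat f(\mathcal M')$ be the average of $\max_{i\in\mathcal M'}Z_{ji}$ over these targets.
4. Say that $\mathcal M'$ *passes* if $\hat f(\mathcal M')\ge\rho_kW-5\eta$. If some output passes, store it as $\mathcal M$ and set $b\leftarrow b+w/4$.
5. Set $w\leftarrow3w/4$.

*Output:* the set of points in $\mathcal M$.

Throughout, $b+w\le1$ and $\phi\le1/20$, so the calls to Grow are valid. In every round $\sigma>1$, and $\sigma$ falls by a factor of at least $4/3$ between rounds. Hence every execution satisfies
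$$\sum_{\text{rounds}}\frac1\sigma\le4,\qquad\sum_{\text{rounds}}\frac{1+\ln\sigma}\sigma=O(1).\tag{5}$$

**Theorem 7 (Correctness of ProtoWalk).** With probability at least $1-\delta$, the output satisfies $f(\mathcal M)\ge(\rho_k-\epsilon)f^*-\nu$.

*Proof.* Call a round *good* if both of the following hold.

(i) If $f^*\ge W+3\eta$, some output of Grow has value at least $\rho_kW-4\eta$.

(ii) Every output of value at least $\rho_kW-4\eta$ passes, and no output of value at most $\rho_kW-6\eta$ passes.

Condition on the earlier rounds. By Lemma 4, (i) fails with probability at most $e^{-R(1+k\phi)}\le\delta'$.

For (ii), put $\vartheta=\rho_kW-5\eta>\eta$. Consider an average of $m$ i.i.d. $[0,1]$-valued variables whose mean is at distance at least $\eta$ from $\vartheta$. By the Chernoff bound, it falls on the wrong side of $\vartheta$ with probability at most
$$\exp\!\Big(-\frac{m\eta^2}{2(\vartheta+\eta)}\Big)\le\exp\!\Big(-\frac{m\eta^2}{2W}\Big)\le\frac{\delta'}R .$$
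So (ii) fails with probability at most $\delta'$. By (5), the probability that some round is not good is at most $\mathbb E\sum2\delta'\le\delta$.

Good rounds preserve the invariant
$$f(\mathcal M)\ge\rho_kb,\qquad f^*\le b+w,$$
which holds initially. Indeed, if an output passes, its value exceeds $\rho_kW-6\eta\ge\rho_k(b+w/4)$, since $\rho_k>0.6$. The update then leaves $b+w$ unchanged. If no output passes, (i) and (ii) give $f^*<W+3\eta\le b+3w/4$.

At termination, $f^*\le(1+\epsilon)b+\nu$, so $b\ge(1-\epsilon)f^*-\nu$. Therefore $f(\mathcal M)\ge\rho_kb\ge(\rho_k-\epsilon)f^*-\nu$. ∎

**Theorem 8 (Number of similarity comparisons).** The expected number of comparisons made by ProtoWalk is
$$O\!\left(\frac n\nu\Big(k+\frac{\log(1/\delta)}{\epsilon+\nu}\Big)\right).$$
A variant with the same correctness guarantee makes $O\big(\frac n\nu\big(k+\frac1{\epsilon+\nu}\big)\log\frac1\delta\big)$ comparisons on every execution.

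*Proof.* We have $R(k\phi+1)\le k\phi+1+\ln(1/\delta')$ and $R\le1/\delta'$. Step 3 needs at most $nm$ comparisons. By Lemma 6, the conditional expected cost of a round is thus
$$O\!\left(\frac{nk}w+\frac{nW}{w^2}\ln\frac1{\delta'}\right).$$
Since $b\le1$, the width $w=\sigma(\epsilon b+\nu)$ is at least $\sigma\nu$ and at least $\sigma b(\epsilon+\nu)$. Hence
$$\frac W{w^2}\le\frac b{w^2}+\frac1w\le\frac{3}{\sigma\nu(\epsilon+\nu)} .$$
A round therefore costs $O\Big(\frac n{\sigma\nu}\big(k+\frac{\ln(8\sigma/\delta)}{\epsilon+\nu}\big)\Big)$, and (5) gives the first claim.

For the variant, abort a run of Grow when it reaches ten times the bound of Lemma 6, and use $R=\lceil\log_2(1/\delta')\rceil$. By Markov's inequality, the failure probability in Lemma 4 becomes at most $1/e+1/10<1/2$. So (i) still fails with probability at most $\delta'$, and the proof of Theorem 7 applies. A round now always costs $O\big((nk/w+nW/w^2)\ln(1/\delta')\big)$. Summing with (5) completes the proof. ∎

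The gap between $\rho_k$ and $1-1/e$ is large enough to absorb the second term for fixed $\delta$.

**Corollary 9.** For every $\epsilon\in[0,1-1/e)$, there is a $(1-1/e-\epsilon,\nu,\delta)$-correct algorithm whose expected number of comparisons is
$$O\!\left(\frac n\nu\Big(k+\frac{\log(1/\delta)}{\epsilon+\nu+1/k}\Big)\right).$$
There is also a $(1-1/e,\nu,\delta)$-correct algorithm that makes $O\big(\frac{kn}\nu\log\frac1\delta\big)$ comparisons on every execution.

*Proof.* Apply Theorems 7 and 8 with $\epsilon+\frac1{2ek}$ in place of $\epsilon$, and use Lemma 1(c). ∎

### 3.5 Implementation Considerations

ProtoWalk uses $\mathbf q$ only to draw samples, and it needs no metric structure on $d$. Grow stores only its list and a few counters. If sampling and comparisons take constant time, then for fixed $\delta$ the expected running time has the same order as the bound in Theorem 8. The numerical constants were chosen to keep the proofs short, and we have not evaluated the algorithm empirically.

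## 4 Lower Bounds

Fix $n$, $k$ and an algorithm, which may be adaptive, randomized and computationally unbounded. Let $Q$ be the supremum of its expected number of comparisons over all instances with these values of $n$ and $k$. We may assume $Q<\infty$. The instances below have uniform $\mathbf q$ and similarities in $\{0,1\}$.

**Theorem 10 (Optimality of the number of comparisons).** Let $n\ge48k$, $\nu\le1/32$ and $\delta\le1/20$. Every $(1/2,\nu,\delta)$-correct algorithm has
$$Q=\Omega\Big(\frac n\nu\Big(k+\log\frac1\delta\Big)\Big).$$

*Proof.* We prove the two terms separately.

*The term $kn/\nu$.* Take $m=\lfloor k/(8\nu)\rfloor\ge4k$ targets, and $k$ disjoint groups of $g=\lfloor n/k\rfloor\ge48$ source points. Independently in each group, choose one of its $gm$ target–source pairs uniformly and give it similarity $1$. All other similarities are $0$.

The expected number of pairs of groups that choose the same target is at most $k^2/(2m)\le k/8$. So with probability at least $3/4$, at least $k/2$ distinct targets are chosen. In that case $f^*/2-\nu\ge k/(8m)$, and a correct output contains at least $k/8$ of the chosen source points.

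Let the algorithm finish by comparing its output with all targets, at an extra cost of at most $km$. The expected number of ones that it discovers is then at least $(3/4-\delta)k/8\ge k/12$.

Now fix a group, and condition on the other groups and on the algorithm's random bits. Until it finds the one in this group, the algorithm follows a fixed sequence of $u\le gm$ distinct pairs of the group. It finds the one with probability $u/(gm)$. Its expected number of comparisons in the group is at least
$$\sum_{s=0}^{u-1}\Big(1-\frac s{gm}\Big)\ge\frac u2 .$$
Averaging and summing over the groups gives $k/12\le2(Q+km)/(gm)$. Thus $Q\ge kmg/48=\Omega(kn/\nu)$.

*The term $n\log(1/\delta)/\nu$.* Run the algorithm on the all-zero instance with $m$ targets. With probability at least $1/2$, it makes at most $2Q$ comparisons. In that event, at least $n/2-k\ge n/4$ source points are compared at most $4Q/n$ times and are not output. So some fixed point $i$ has these two properties with probability at least $1/8$.

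Replace the similarities of $i$ by independent $\mathrm{Bernoulli}(3\nu)$ bits. With probability at least
$$\tfrac18(1-3\nu)^{4Q/n}\ge\tfrac18e^{-24\nu Q/n},$$
the execution is unchanged and its output has value $0$. Such an output is incorrect unless $f^*\le2\nu$, an event whose probability tends to $0$ as $m\to\infty$. Hence $\delta\ge\frac18e^{-24\nu Q/n}$, that is, $Q\ge\frac n{24\nu}\ln\frac1{8\delta}$. ∎

**Theorem 11 (Optimality of the ratio).** Fix $k\ge2$ and $\gamma\in(0,1)$, and suppose that $\alpha-\nu\ge\rho_k-\gamma/3$. For all $n\ge n_0(k,\gamma)$, every $(\alpha,\nu,1/20)$-correct algorithm has $Q\ge n/(7\gamma^2)$.

*Proof.* Put $\theta=(1-\gamma)/k$ and $K=\lceil k/\gamma^2\rceil$. We may assume that no comparison is repeated. Call a source point *heavy* if it is compared at least $K$ times. At an extra cost of at most $kK$, we may also assume that every output point is heavy.

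*Two distributions.* Under $\mathbb P_0$, all similarities are independent $\mathrm{Bernoulli}(\theta)$ bits. In the planted distribution, we also choose a uniform labelling $\lambda:\mathcal T\to\{1,\dots,k\}$ and uniform distinct points $i_1,\dots,i_k$. We then overwrite $Z_{ji_s}=\mathbf 1[\lambda(j)=s]$, so that $f^*=1$.

By convexity, a set of at most $k$ unplanted points has expected value at most
$$1-(1-\theta)^k\le\rho_k-\gamma(1-1/k)^{k-1}\le\rho_k-\gamma/e .$$
Take $|\mathcal T|$ large. By Hoeffding's inequality and a union bound, with probability at least $0.95$ all such sets have value below $\rho_k-\gamma/3$. Correctness then implies that some planted point is heavy with probability at least $0.9$.

Modify the planted experiment so that each planted point answers with fresh $\mathrm{Bernoulli}(\theta)$ bits after its first $K$ comparisons. This does not change the probability that some planted point is heavy. By symmetry, the modified experiment satisfies
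$$k\Pr\{i_1\text{ is heavy}\}\ge0.9.\tag{6}$$

*Reduction to one planted point.* For a transcript of the algorithm, define
$$L_i^{\lambda,s}=\prod_j\frac{\mathbf 1\big[Z_{ji}=\mathbf 1[\lambda(j)=s]\big]}{\theta^{Z_{ji}}(1-\theta)^{1-Z_{ji}}}\in[0,\theta^{-K}].$$
The product runs over the first $K$ targets compared with $i$, or over all of them if there are fewer.

Fix $\lambda$. A product of such variables over distinct points is the density, relative to $\mathbb P_0$, of the experiment in which the first $K$ answers of those points follow their labels. In particular,
$$\mathbb E_0L_i^{\lambda,s}=1,\qquad\mathbb E_0\big[L_i^{\lambda,s}L_{i'}^{\lambda,s}\big]=1\quad(i\ne i').$$
So the average $\bar L^{\lambda,s}=\frac1n\sum_iL_i^{\lambda,s}$ has mean $1$, has variance at most $\theta^{-K}/n$, and is bounded by $\theta^{-K}$. It follows that
$$\mathbb E_0\Big|\prod_{s=2}^k\bar L^{\lambda,s}-1\Big|=o(1)$$
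as $n\to\infty$, at a rate depending only on $k$ and $\gamma$.

Let $A_i$ be the event that $i$ is heavy. Bounding the sum over distinct tuples $(i_1,\dots,i_k)$ by the sum over all tuples gives
$$\begin{aligned}\Pr\{i_1\text{ is heavy}\}&\le\frac{n^k(n-k)!}{n!}\,\mathbb E_\lambda\mathbb E_0\Big[\Big(\frac1n\sum_iL_i^{\lambda,1}\mathbf 1_{A_i}\Big)\prod_{s=2}^k\bar L^{\lambda,s}\Big]\\&=\frac1n\sum_iv_i+o(1),\end{aligned}\tag{7}$$
where $v_i=\mathbb E_0\big[\mathbf 1_{A_i}\,\mathbb E_\lambda L_i^{\lambda,1}\big]$.

*Change of measure.* The labels of distinct targets are independent. So $\mathbb E_\lambda L_i^{\lambda,1}$ is the density of the experiment $\mathbb P_i$ in which the first $K$ answers of $i$ are independent $\mathrm{Bernoulli}(1/k)$ bits and all other answers are as under $\mathbb P_0$. Hence $v_i=\mathbb P_i(A_i)$.

Let $n_i$ be the expected number of comparisons of $i$ under $\mathbb P_0$, and put $u_i=\mathbb P_0(A_i)\le n_i/K$. Write $\mathrm{kl}$ for the binary relative entropy. The Hellinger lower bound on relative entropy, data processing and the chain rule give
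$$(\sqrt{u_i}-\sqrt{v_i})^2\le\mathrm{kl}(u_i,v_i)\le n_i\,\mathrm{kl}(\theta,1/k)\le n_i\frac{(\gamma/k)^2}{\frac1k(1-\frac1k)}\le\frac{2\gamma^2n_i}k .$$
Therefore $v_i\le2u_i+2(\sqrt{u_i}-\sqrt{v_i})^2\le6\gamma^2n_i/k$. Since $\sum_in_i\le Q+kK$, (6) and (7) yield
$$0.9\le6\gamma^2Q/n+o(1).$$
As $0.9/6>1/7$, the theorem follows. ∎

Theorem 11 has two consequences for $k\ge2$. Taking $\alpha=\rho_k$ and $\gamma=3\nu<1$ shows that the exact BUILD ratio needs $\Omega(n/\nu^2)$ comparisons for large $n$. If instead $\alpha>\rho_k$ and $\nu\le\alpha-\rho_k$, then every $\gamma$ is admissible, so $Q/n\to\infty$.

## 5 Conclusion and Future Work

For $n\ge48k$, $\nu\le1/32$ and $\delta\le1/20$, our results determine the optimal expected number of similarity comparisons in three regimes.

- For any ratio in $[1/2,\,1-1/e]$ and fixed $\delta$, it is $\Theta(kn/\nu)$.
- For a fixed ratio in $[1/2,\,1-1/e)$ and any $\delta$, it is $\Theta\big(n(k+\log\frac1\delta)/\nu\big)$.
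- For the BUILD ratio $\rho_k$ with $k\ge2$, fixed $\delta$, and $n$ large in terms of $k$ and $\nu$, it is $\Theta(kn/\nu+n/\nu^2)$.

Outside these regimes, the optimal joint dependence on $\epsilon$, $\nu$ and $\delta$ remains open. It would also be useful to know whether the same sampling method can accelerate the SWAP step of PAM.

## References

- A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi and A. Krause. Streaming submodular maximization: massive data summarization on the fly. *KDD*, 2014.
- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- C. Borgs, M. Brautbar, J. Chayes and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.
- A. Breuer, E. Balkanski and Y. Singer. The FAST algorithm for submodular maximization. *ICML*, 2020.
- K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.
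- W. Chen, S. Xing and V. G. Crawford. A threshold greedy algorithm for noisy submodular maximization. arXiv:2312.00155, 2023.
- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.
- K. S. Gurumoorthy, P. Jawanpuria and B. Mishra. SPOT: a framework for selection of prototypes using optimal transport. *ECML PKDD*, 2021.
- M. Huber. Optimal linear Bernoulli factories for small mean problems. arXiv:1507.00843, 2015.
- M. Karimi, M. Lucic, H. Hassani and A. Krause. Stochastic submodular maximization: the case of coverage functions. *NeurIPS*, 2017.
- L. Kaufman and P. J. Rousseeuw. *Finding Groups in Data*. Wiley, 1990.
- G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.
- F. Lindeboom, M. Brehm, D. Grossi and P. Murukannaiah. Diverse committees with incomplete or inaccurate approval ballots. arXiv:2506.10843, 2025.
- S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
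- B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
- G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. *ICML*, 2018.
- A. Roy Chaudhuri, P. Jawanpuria and B. Mishra. ProtoBandit: efficient prototype selection via multi-armed bandits. *ACML*, 2022. Corrected version: arXiv:2210.01860.
- G. Schwartzman. Mini-batch submodular maximization. arXiv:2401.12478, 2024.
- S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.
- A. Singla, S. Tschiatschek and A. Krause. Noisy submodular maximization via adaptive sampling with applications to crowdsourced image collection summarization. *AAAI*, 2016.
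- M. Tiwari, M. J. Zhang, J. Mayclin, S. Thrun, C. Piech and I. Shomorony. BanditPAM: almost linear time k-medoids clustering via multi-armed bandits. *NeurIPS*, 2020.
- A. Wald. *Sequential Analysis*. Wiley, 1947.
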